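\documentclass[a4paper,10pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{A note on the echo state property of sparse random reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse random reservoirs of echo state networks were known to forget their initial state only under conservative norm conditions. We prove that, with high probability, they do so for every spectral radius smaller than one, simultaneously for all inputs and all initial states.
\end{abstract}

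\section{Introduction}

The report \cite{Jae} introduces echo state networks. These are recurrent networks
$$x_{t+1}=\phi(Mx_t+Vu_t+b),\qquad x_t\in[-1,1]^n,$$
in which the reservoir matrix $M$ is random and only a readout is trained. The method relies on the \emph{echo state property}: every left-infinite input sequence must determine the present state. The usual recipe \cite{Luk} draws a matrix with a fixed mean number $d$ of non-zero entries per row, and rescales it to a spectral radius $\alpha<1$.

For $\phi=\tanh$ and $b=0$ the property fails if $\alpha>1$ \cite{Jae}, and for some matrices it also fails with $\alpha<1$ \cite{Yil}. The classical sufficient condition is that the largest singular value of $M$ be smaller than one. For dense random matrices this gives only $\alpha<1/2$, and the gap with the rule $\alpha<1$ is pointed out in \cite{Zha,WG}. For the sparse matrices of the recipe it gives nothing, because the largest degree grows with $n$. The condition can be improved by a diagonal change of norm \cite{Bue}, and in particular it is enough that the matrix $(|M_{ii'}|)$ have spectral radius smaller than one \cite{Yil}. For weights of equal size and random sign, this last test covers the range
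$$\alpha\in\bigg[0,\frac1{\sqrt d}\bigg).$$
With the recommended $d=10$ it asks for $\alpha<0.32$, while values such as $0.9$ are common.

The closest results that reach $\alpha=1$ concern weaker properties, and degrees proportional to $n$. In \cite{Zha} a \emph{fixed} pair of states is contracted with high probability, which does not imply the echo state property, as \cite{WG} observes. The mean-field analyses \cite{WG,Don} follow initial states that are independent of $M$, so they do not exclude a second attractor. For bounded $d$, the eigenvalue bounds of \cite{BCN,Cos} concern the linear system only.

In this note we prove that the recipe is correct for every $\alpha<1$, with probability tending to one as $n\to\infty$ (Theorem \ref{main}). The result covers weights $\pm1$ for every $d>1$, uniform weights for every $d>3$, and any non-trivial bounded centered weights once $d$ is large enough. The input dimension is fixed, and we do not treat unbounded weights.

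The starting idea comes from Maran \cite{Mar}, who addresses the similar restriction $\alpha<1/\sqrt N$ for projected value iteration. The idea is to give up contraction in one step, bound the powers of a compressed matrix, and spend part of the margin $1-\alpha$ to absorb the constants. That note also asserts that a compression $U^TAU$ has the same spectral radius as $A$. This can fail when $U$ is not square, and we do not use it. We bound the powers of our compressions directly, which shows that a growing perturbation must be spread over many neurons (Section 2). We then show that a spread perturbation cannot keep growing (Section 3).

\section{Spectral radius}

We write $\rho(W)$ for the largest modulus of an eigenvalue of $W$.

\begin{defin}\label{model}
Fix $d>1$ and a random variable $w$ with $\E w=0$, $|w|\le L$ and $L^2<d\,\E w^2$. A sparse random matrix $W\in\R^{n\times n}$ has independent entries, each distributed as $w$ with probability $d/n$ and equal to $0$ otherwise.
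\end{defin}

The reservoir will be $M=\alpha W/\rho(W)$. Fix $\delta\in(0,1)$ and
$$0<\alpha<\alpha_0<\alpha_1<\alpha_2<\lambda<1.$$
Since $M$ does not depend on the scale of $w$, we assume that $d\,\E w^2=\alpha_0^2$, so that $L<\alpha_0$. We always take $n$ large. Constants $C$ may depend on the fixed parameters and on the exponents of the norms in use, but never on $n$ or on a time horizon.

Products, absolute values and inequalities of vectors are taken coordinatewise. Norms are normalized: $\av f=\frac1n\sum_if_i$ and $\|f\|_s=\av{|f|^s}^{1/s}$. We put $A=(|W_{ii'}|)$ and $Q=(W_{ii'}^2)$.

There is an edge $i\to i'$ when $W_{ii'}\ne0$. Walks follow the directions of the edges, and a path is a walk with no repeated vertex. Degrees, components and cycles refer to the underlying undirected multigraph. We will use twice the following count. Suppose that a multigraph has minimum degree at least $2$, no component that is a cycle, and $\chi$ more edges than vertices. Then it has at most $2\chi$ vertices of degree at least $3$, and these split its edges into at most $3\chi$ \emph{threads}, whose inner vertices have degree $2$.

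Choose $K\ge2$ with $\alpha_0^2/\alpha_1^2+d/K<1$, and put $\kappa=\max\{20\log(e^2d),4\log K\}$. Give each edge the score $\max\{W_{ii'}^2/\alpha_1^2,1/K\}\le1$, and each non-edge the score $0$. The score $\omega(P)$ of a walk $P$ is the product of the scores of its edges. Let $\omega_j(i,i')$ be the largest score of a walk from $i$ to $i'$ of length between $0$ and $j$, and let
$$Z_j(i)=\sum_{i'}\big(\omega_j(i,i')+\omega_j(i',i)\big).$$
At most $K^jZ_j(i)$ vertices reach $i$, or are reached from $i$, within $j$ steps.

\begin{prop}\label{good}
There is a constant $C_1$ such that (a) below holds with probability $1-o(1)$, and (b) holds with probability at least $1-\delta/2$.
\begin{itemize}
\item[(a)] For all $j\ge1$, every set $U$ of at most $e^{-\kappa j}n$ vertices spans at most $(1+\frac1{9j})|U|$ edges.
\item[(b)] $\|Z_j\|_s\le C_1sj^2$ for all integers $j\ge1$ and $s\ge2$.
\end{itemize}
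\end{prop}

\begin{proof}
(a) For sets of size $k\le e^{-\kappa}n$ it is enough to consider $j=\lfloor\kappa^{-1}\log(n/k)\rfloor$. With $\chi=\lfloor k/(9j)\rfloor+1$, the probability of a violation is at most
$$\binom nk\binom{k^2}{k+\chi}\Big(\frac dn\Big)^{k+\chi}\le(e^2d)^k\Big(\frac{edk}n\Big)^\chi\le\Big((e^2d)^{10j}\frac kn\Big)^\chi\le\Big(\frac kn\Big)^{\chi/2}.$$
The sum over $k$ tends to zero: use $\chi\ge1$ for $k\le\log^3n$, and $\chi\ge k/\log n$ for larger $k$.

(b) For a set of vertices $H$, let $\mathcal P(H)$ be the set of paths of length between $0$ and $j$, in the complete graph, that start in $H$ and have no other vertex in $H$. If $i\in H$, then
$$\sum_{i'}\omega_j(i,i')\le\sum_{P\in\mathcal P(H)}\omega(P).$$
Indeed, the score of a walk does not decrease if we erase its loops and keep only the part after its last visit to $H$.

To bound the $s$-th power of the left side, apply this inequality $s$ times in nested sums. Start from $H=\{i\}$, and each time add the chosen path to $H$. The $s$ paths have disjoint edges, so their scores are independent. Each set $H$ has at most $sj$ vertices, and the scores of the paths from one vertex have expected sum at most $\sum_l(\alpha_0^2/\alpha_1^2+d/K)^l<\infty$. The same holds with the directions reversed, so $\E\|Z_j\|_s^s\le(Csj)^s$. By Markov's inequality, (b) fails with probability at most $\sum_{j\ge1,s\ge2}(C/(C_1j))^s$, which is small for large $C_1$.
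\end{proof}

We call $W$ \emph{good} if (a) and (b) hold. Let $W$ be good and $l\le j\le\log n/(2\kappa)$. By (a), a connected subgraph on at most $3j$ vertices has at most one cycle. In such a subgraph, a walk is determined by its ends, its length and the sense in which it goes around the cycle. Hence \emph{at most two walks of length $l$ lead from one given vertex to another}. It follows that $Q^l\one$ and $(Q^T)^l\one$ are at most $2\alpha_1^{2l}Z_j$, and so
\begin{equation}\label{Qpow}
\|Q^l\one\|_s+\|(Q^T)^l\one\|_s\le C(l+1)^2\alpha_1^{2l}.
\end{equation}
We also have
\begin{equation}\label{Abound}
\|Wf\|_s\le\big\|A|f|\big\|_s\le C\|f\|_{s'}\qquad(1\le s<s'<\infty).
\end{equation}
To see this, put $f^*_i=\max_{i\to i'}|f_{i'}|$ and take $s<s''<s'$. Then $A|f|\le KZ_1f^*$ and $\av{(f^*)^{s''}}\le K\av{Z_1|f|^{s''}}$, and we apply H\"older's inequality to both.

Next we check that the rescaling does not enlarge $W$. Restricting a trace to walks with few cycles is a standard device, see \cite{BLM}.

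\begin{prop}\label{radius}
With probability $1-o(1)$ we have $\rho(W)\ge\alpha$.
\end{prop}

\begin{proof}
Fix an integer $k$, and let $j=\lfloor\log n/(2\kappa)\rfloor$ and $l=kj$. Call a closed walk of length $l$ in the complete graph with loops \emph{tame} if each of its $k$ consecutive pieces of length $j$ covers a graph with at most one cycle. Let $X$ be the sum, over tame walks, of the product of the entries of $W/\alpha_0$ along the walk. Under (a) we have $X=\operatorname{tr}(W/\alpha_0)^l$.

Expand $\E X^s$ for a fixed $s$, and let $\chi\ge0$ be the number of edges minus the number of vertices in the union of the $s$ walks. An edge traversed once has expectation zero. An edge traversed $a\ge2$ times contributes a factor of modulus at most $(L/\alpha_0)^{a-2}/n$, which equals $1/n$ for $a=2$.

Suppose that $\chi\ge1$. The union consists of at most $3\chi$ directed threads and $s$ directed cycles, so it has $(\log n)^{O(\chi)}$ possible shapes. In a given shape, a path is determined by its ends and an element of the cycle space modulo $2$, so there are at most $(sl)^22^{\chi+s}$ paths. A piece of a tame walk is a path, possibly followed by an edge that closes a cycle, some steps around this cycle, and another path. Each shape therefore carries $(\log n)^{O(\chi)}$ tuples of tame walks, with implied constants depending on $k$ and $s$. After summing over the labels of the vertices, these terms contribute at most $\sum_{\chi\ge1}(\log n)^{O(\chi)}n^{-\chi}=o(1)$.

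If $\chi=0$, the union consists of disjoint directed cycles. A cycle traversed at least three times in total contributes at most $l^s(L/\alpha_0)^{l/3}$, which is negligible. A cycle of length $l/2$ carrying one walk contributes at most $1$. A cycle of length $l$ carrying two walks contributes $(1+o(1))l$. Only pairings of the walks survive at order $l^{s/2}$, so the moments of $X/\sqrt l$ converge to those of a standard Gaussian.

Thus $n(\rho(W)/\alpha_0)^l\ge|X|\ge1$ with probability $1-o(1)$. Since $n^{-1/l}\to e^{-2\kappa/k}$, it is enough to take $k$ large.
\end{proof}

The powers of $A$ may grow quickly, but on small sets they decay. The proof adapts Haagerup's splitting of walks on a tree \cite{Haa}, using the removal of long threads that is familiar for sparse graphs \cite{NO}.

\begin{prop}\label{small}
There is a constant $j_0$ such that, if $W$ is good, $j\ge j_0$ and $|S|\le e^{-2\kappa j}n$, then
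$$\av{\one_S\,A^jf}\le Cj^9\alpha_1^je^{-\kappa j}\|f\|_2\qquad\text{for all }f\ge0.$$
\end{prop}

\begin{proof}
We may assume that $S\ne\emptyset$, so $j\le\log n/(2\kappa)$. Choose an integer $\kappa'$ with $K^2e^{-\kappa'/8}\le\alpha_1e^{-\kappa}$. Call $i$ \emph{heavy} if $Z_j(i)>Z_*:=eC_1\kappa'j^3$. By (b) with $s=\kappa'j$, the fraction of heavy vertices is at most $e^{-\kappa'j}$. By Cauchy--Schwarz, the set $S'$ reached from them within $j$ steps satisfies $\av{\one_{S'}}\le K^j\|Z_j\|_2e^{-\kappa'j/2}$. A walk of length $j$ that meets a heavy vertex ends in $S'$, so these walks contribute at most
$$2K^j\av{Z_j\one_{S'}f}\le2K^j\|Z_j\|_4\av{\one_{S'}}^{1/4}\|f\|_2\le Cj^3\alpha_1^je^{-\kappa j}\|f\|_2.$$

The other walks from $S$ stay in a set $U$ of non-heavy vertices with $|U|\le|S|K^jZ_*$. This is at most $e^{-\kappa j}n$ if $j_0$ is large. Let $A_U$ be the compression of $A$ to the coordinates in $U$. Since $\|\one_S\|_2\le e^{-\kappa j}$, it remains to prove that $A_U^j$ has Euclidean operator norm at most $Cj^9\alpha_1^j$.

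We dismantle the graph on $U$, letting each vertex \emph{own} at most one of its edges, by repeating the following steps.
\begin{itemize}
\item If a vertex has degree at most $1$, it owns its edge, if any, and is removed.
\item If a component is a cycle, each of its vertices owns the next edge around the cycle, and the component is removed.
\item Otherwise, by (a), a component with $k$ vertices has more than $k$ edges and at most $k/(3j)$ threads. So some thread has $2j$ consecutive inner vertices $y_j,\dots,y_1,y'_1,\dots,y'_j$. We call the edge between $y_1$ and $y'_1$ \emph{free}. Each of the $2j$ vertices owns its edge leading away from the free edge, and they are all removed.
\end{itemize}
Write $A_U=A_++A_-+A_0$. Here $A_+$ contains the edges owned by their tail, including loops, $A_-$ contains the other owned edges, and $A_0$ contains the free edges.

No vertex owns two edges, so $A_-A_+=0$. Moreover, $A_0A_+^aA_-^{a'}A_0=0$ for $a,a'<j$. Indeed, $a$ steps of $A_+$ after a free edge stay among the $j$ vertices on the side of its head. Likewise, $a'$ steps of $A_-$ before a free edge start among the $j$ vertices on the side of its tail. These sets are disjoint, whether or not the two free edges coincide. So the expansion of $A_U^j$ has at most $3j^3$ non-zero words, each of the form
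$$A_+^{a_1}A_-^{a_2}\qquad\text{or}\qquad A_+^{a_1}A_-^{a_2}A_0A_+^{a_3}A_-^{a_4}.$$

Each row of $A_+^a$ has at most one non-zero entry, which comes from a single walk. The columns are therefore orthogonal, and
$$\|A_+^a\|^2\le\max_{i\in U}((Q^T)^a\one)_i\le2Z_*\alpha_1^{2a}.$$
The same bound holds for $A_-^a$, with rows and columns exchanged. The free edges are disjoint, so $\|A_0\|\le L\le\alpha_1$. Thus $\|A_U^j\|\le3j^3(2Z_*)^2\alpha_1^j$, as required.
\end{proof}

\begin{prop}\label{spread}
There are constants $r>2$ and $C_2$ with the following property. Let $W$ be good, and let $\|v_0\|_\infty\le1$, $|v_{t+1}|\le\alpha_2^{-1}A|v_t|$ and $\|v_t\|_2\le1$ for all $t$. Then $\|v_t\|_r\le C_2$ for all $t$.
\end{prop}

\begin{proof}
Let $j\ge j_0$ and $1\le|S|\le e^{-2\kappa j}n$. If $t\ge j$, Proposition \ref{small} applied to $|v_{t-j}|$ gives
$$\av{\one_S|v_t|}\le Cj^9(\alpha_1/\alpha_2)^je^{-\kappa j}.$$
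If $t<j$, then $|v_t|\le\alpha_2^{-t}A^t\one\le2K^jZ_j$, and
$$\av{\one_S|v_t|}\le2K^j\|Z_j\|_4e^{-3\kappa j/2}\le Cj^2e^{-5\kappa j/4}.$$
Taking the largest admissible $j$, we get $\av{\one_S|v_t|}\le C(|S|/n)^{1/2+c}$ for some $c\in(0,1/2)$. For sets larger than $e^{-2\kappa j_0}n$, this follows from $\|v_t\|_2\le1$. So the $k$-th largest coordinate of $|v_t|$ is at most $C(k/n)^{c-1/2}$, and any $r>2$ with $r(1/2-c)<1$ will do.
\end{proof}

\section{Orbits}

We now follow a state together with a normalized perturbation, with the following notation.
\begin{itemize}
\item The activation $\phi$ is of class $C^2$, with $|\phi|\le1$, $|\phi'|\le1$ and $\phi''$ bounded. An example is $\tanh$.
\item The inputs lie in $[-1,1]^m$. The bias $b\in\R^n$ and the matrix $V\in\R^{n\times m}$ are deterministic, and the columns of $V$ satisfy $\|\cdot\|_2\le R$. The numbers $m$ and $R$ are fixed.
\item A \emph{control} is a triple $\theta=(\gamma,u,g)\in\Theta:=[0,1]\times[-1,1]^m\times[0,1/\alpha_2]$. It defines the map
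$$\Phi_\theta(x,v)=\big(\phi(h),\ g\,\phi'(h)\,Wv\big),\qquad h=\gamma Wx+Vu+b.$$
\item We fix $q\in(2,r)$ and $\beta\in(0,1)$ with $\beta^2>\alpha_1/\alpha_2$.
\item A statement holds \emph{with high probability} if the probability that $W$ is good and the statement fails tends to zero.
\end{itemize}

\begin{defin}
An orbit of length $p$ is a sequence $(x_t,v_t)_{0\le t\le p}$, together with controls $\theta_t$, such that $(x_{t+1},v_{t+1})=\Phi_{\theta_t}(x_t,v_t)$ and
$$\|x_t\|_\infty\le1,\qquad\|v_t\|_2\le1,\qquad\|v_t\|_r\le C_2.$$
Its gap is $\|x_p-x_0\|_2+\|v_p-v_0\|_2$. A time $t$ is a record if $\|v_t\|_2=1$.
\end{defin}

Our aim is to show that records are rare. We first note a continuity estimate for good $W$. Let $(x^+,v^+)=\Phi_\theta(x,v)$, $(\tilde x^+,\tilde v^+)=\Phi_{\tilde\theta}(\tilde x,\tilde v)$ and $R_*=1+\|x\|_r+\|v\|_r$. Then
\begin{equation}\label{cont}
\begin{aligned}
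|x^+-\tilde x^+|&\le|W(x-\tilde x)|+e,&\|e\|_2&\le CR_*|\theta-\tilde\theta|,\\
|v^+-\tilde v^+|&\le\alpha_2^{-1}|W(v-\tilde v)|+e',&\|e'\|_2&\le CR_*^2\big(\|x-\tilde x\|_q+|\theta-\tilde\theta|\big)^{1-2/q}.
\end{aligned}
\end{equation}
Here $e=|(\gamma-\tilde\gamma)Wx+V(u-\tilde u)|$ and $e'=C\min\{1,|h-\tilde h|+|g-\tilde g|\}\,|Wv|$. Their norms are bounded by \eqref{Abound} and H\"older's inequality, in the form $\|\min\{1,|f|\}f'\|_2\le\|f\|_2^{1-2/q}\|f'\|_q$.

An orbit may depend on $W$ in an arbitrary way. The next proposition allows us to treat it almost as if it were fixed. Adding noise and averaging over the matrix is the method of \cite{BG,MS}. Here we close the time interval into a loop, in the spirit of the count of equilibria in \cite{WT}, and we let the noise decay so that the cost does not grow with $p$.

Given a finite set $\Gamma\subset\R^{2p}$ of \emph{colors}, a \emph{table} is an $n\times2p$ matrix $\hat Y$ whose rows lie in $\Gamma$. Its columns are called $\hat x_t$ and $\hat v_t$, for $0\le t<p$. A set $\mathcal B$ of pairs $(W,\hat Y)$ is \emph{invariant} if it is preserved by $(W,\hat Y)\mapsto(W\Pi^T,\Pi\hat Y)$ for every permutation matrix $\Pi$.

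\begin{prop}\label{transfer}
There is a constant $C_3$ with the following property. Fix $p\ge1$, $\sigma\in(0,1]$ and $\Delta>0$, and put
$$\zeta=\sigma+\beta^p+\Delta/\sigma^2,\qquad\Lambda=C_3(\zeta+\zeta^2).$$
There is a finite set of colors, independent of $n$, for which the following holds. Let $\mathcal B=\mathcal B_n$ be invariant, with $\PP((W,\hat Y)\in\mathcal B)\le e^{-3\Lambda n}$ for every fixed table. Then, with high probability, every orbit of length $p$ and gap at most $\Delta$ has a table with $(W,\hat Y)\notin\mathcal B$ and
\begin{equation}\label{near}
\|\hat x_t-x_t\|_q+\|\hat v_t-v_t\|_q\le C_3\sigma\beta^{t/2}\qquad(0\le t<p).
\end{equation}
\end{prop}

\begin{proof}
Let $J$ be a large integer, to be chosen in terms of $p$ and $\sigma$. Let $[\cdot]$ round each entry to the nearest point of $J^{-1}\mathbb Z\cap[-J,J]$, and let $\Gamma$ consist of the vectors with entries in this grid. Round the controls to a finite $1/J$-net of $\Theta$. Put $\tau_t=\sigma\beta^t$. Let $\Xi$ be the $n\times2p$ matrix whose columns at time $t$ are $\tau_t^2\xi_t$ and $\tau_t\xi'_t$, for independent standard Gaussian vectors $\xi_t,\xi'_t$, and let $\pi$ be its density.

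Fix a sequence of rounded controls $\hat\theta_t$. Form the matrix whose two columns at time $t+1$ \emph{modulo} $p$ are $\Phi_{\hat\theta_t}(\hat x_t,\hat v_t)$. It depends on $W$ and $\hat Y$ only through their product, so we denote it by $F(W\hat Y)$. Define the mass of a table by
$$\nu(\hat Y)=k(\hat Y\mid W\hat Y),\qquad k(\hat Y\mid H)=\PP_\Xi\big([F(H)+\Xi]=\hat Y\big).$$
We show that the tables in $\mathcal B$ have less total mass than the tables near any orbit.

\emph{Mass of the tables in $\mathcal B$.} Let $\hat Y$ range over the distinct row permutations of a fixed table $\hat Y_0$. The columns of $W$ are exchangeable and $\mathcal B$ is invariant, so
$$\E\sum_{\hat Y}k(\hat Y\mid W\hat Y)\one_{\mathcal B}(W,\hat Y)=\E\sum_{\hat Y}k(\hat Y\mid W\hat Y_0)\one_{\mathcal B}(W,\hat Y_0)\le e^{-3\Lambda n}.$$
The inequality holds because $k(\cdot\mid H)$ is a probability distribution. There are at most $(n+1)^{|\Gamma|}$ classes of tables and a bounded number of rounded control sequences. By Markov's inequality, with probability $1-o(1)$ the tables with $(W,\hat Y)\in\mathcal B$ have total mass at most $e^{-2\Lambda n}$, for all these sequences.

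\emph{Mass of the tables near an orbit.} Fix a good $W$ and an orbit, and round its controls. From here on, only $\Xi$ is random. Let $h_t=\gamma_tWx_t+Vu_t+b$ and $D_t=\operatorname{diag}\phi'(h_t)$. Define $z_0=\tau_0^2\xi_0$, $z'_0=\tau_0\xi'_0$ and
$$z_{t+1}=\gamma_tD_tWz_t+\tau_{t+1}^2\xi_{t+1},\qquad z'_{t+1}=g_tD_tWz'_t+\tau_{t+1}\xi'_{t+1}.$$
Consider a product of $l$ copies of $W$ and any diagonal matrices with entries in $[-1,1]$. Each of its entries comes from at most two walks, so the squares of the entries in row $i$ sum to at most $2(Q^l\one)_i$. Expanding the recursions and using \eqref{Qpow}, we obtain for every fixed $s$
\begin{equation}\label{noise}
\big(\E\|z_t\|_s^s+\E\|Wz_t\|_s^s\big)^{1/s}\le C\tau_t^2,\qquad\big(\E\|z'_t\|_s^s+\E\|Wz'_t\|_s^s\big)^{1/s}\le C\tau_t,
\end{equation}
because $\sum_l(l+1)\big(\alpha_1/(\alpha_2\beta^2)\big)^l<\infty$.

Let $Y$ have columns $x_t+z_t$ and $v_t+z'_t$. The affine map $\Xi\mapsto Y$ is triangular with unit diagonal, so it preserves volume. Put $E=Y-F(W[Y])-\Xi$. For every set $\mathcal N$ of tables,
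\begin{equation}\label{mass}
\nu(\mathcal N)=\int\one_{\mathcal N}([Y])\,\pi\big(Y-F(W[Y])\big)\,dY=\E\bigg[\one_{\mathcal N}([Y])\frac{\pi(\Xi+E)}{\pi(\Xi)}\bigg].
\end{equation}

Call the \emph{relative size} of a column $f$ of $E$ the number $(\E\|f\|_2^2)^{1/2}$ divided by the noise level of that column, which is $\tau_t^2$ or $\tau_t$. Ignore the rounding for the moment. At time $t+1<p$, the two columns of $E$ are bounded coordinatewise by
$$C(Wz_t)^2\qquad\text{and}\qquad C|Wz_t|\big(|Wv_t|+|Wz'_t|\big).$$
We have $\|Wv_t\|_q\le C$ by \eqref{Abound}. So \eqref{noise} and H\"older's inequality bound their relative sizes by $C\tau_t^2$ and $C\tau_t$. At time $0$, the two columns are bounded by
$$|x_0-x_p|+|Wz_{p-1}|\qquad\text{and}\qquad|v_0-v_p|+C|Wz'_{p-1}|+C|Wz_{p-1}||Wv_{p-1}|,$$
and their relative sizes are at most $\Delta/\sigma^2+C\beta^p$. The sum of all the relative sizes is therefore at most $C\zeta$.

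The rounding satisfies $\|[f]-f\|_q\le1/J+J^{1-r/q}\|f\|_r^{r/q}$, and the $r$-norms of the columns of $Y$ have bounded moments of every order. By \eqref{cont} and \eqref{Abound}, its effect on each relative size tends to zero as $J\to\infty$, uniformly in $n$, $W$ and the orbit. We choose $J$ so that the sum of the relative sizes remains at most $C\zeta$ and, using \eqref{noise}, so that the table $\hat Y=[Y]$ satisfies
$$\E\sum_{t<p}\beta^{-t/2}\big(\|\hat x_t-x_t\|_q+\|\hat v_t-v_t\|_q\big)\le C\sigma.$$

A column with noise $\tau\xi$ and error $f$ adds at most $n(\|\xi\|_2\|f\|_2/\tau+\|f\|_2^2/\tau^2)$ to $\log(\pi(\Xi)/\pi(\Xi+E))$. The sum of these non-negative bounds has expectation at most $Cn(\zeta+\zeta^2)$. Take $C_3$ large and apply Markov's inequality twice. With probability at least $1/2$, the table $[Y]$ satisfies \eqref{near} and the ratio in \eqref{mass} is at least $e^{-\Lambda n}$. So the tables satisfying \eqref{near} have total mass at least $\frac12e^{-\Lambda n}>e^{-2\Lambda n}$, and one of them lies outside $\mathcal B$.
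\end{proof}

If the gap is small, then $\Lambda$ can be made small, and an ordinary concentration inequality is enough to exclude a record.

\begin{prop}\label{closed}
There are constants $p_0$ and $\Delta_0>0$ such that, for each fixed $p\ge p_0$, with high probability no orbit of length $p$ and gap at most $\Delta_0$ ends with a record.
\end{prop}

\begin{proof}
Put $\eps=(\alpha_2-\alpha_0)/4$. Since $\|Wv_t\|_q\le C$ and $q>2$, there is a constant $H$ such that $\|(|Wv_t|-H)_+\|_2\le\eps$ on every orbit. Let $\mathcal B$ be the invariant set on which
$$\big\|\min\{|W\hat v_{p-1}|,H\}\big\|_2>\alpha_0\|\hat v_{p-1}\|_2+\eps.$$
For a fixed table, the coordinates of $W\hat v_{p-1}$ are independent, with second moment $\alpha_0^2\|\hat v_{p-1}\|_2^2$. By Hoeffding's inequality, $\mathcal B$ has probability at most $\exp(-2n\eps^4/H^4)$.

Take $\sigma$ small, $\Delta_0=\sigma^3$, and $p_0$ with $\beta^{p_0}\le\sigma$. Then $\zeta\le3\sigma$ for all $p\ge p_0$, so $3\Lambda\le2\eps^4/H^4$ and Proposition \ref{transfer} applies. By \eqref{near} and \eqref{Abound},
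$$\|Wv_{p-1}\|_2\le\alpha_0+2\eps+C\sigma<\alpha_2$$
if $\sigma$ is small enough. Hence $\|v_p\|_2<1$.
\end{proof}

It remains to show that an orbit must come back close to itself. Put $\psi_l=(Q^T)^l\one$ and
$$B_l(f)=\av{\psi_l\,(Wf)^2}-\av{\psi_{l+1}f^2}=\frac1n\sum_i\psi_l(i)\sum_{i'\ne i''}W_{ii'}W_{ii''}f_{i'}f_{i''}.$$
Two times $s,t\ge N$ of an orbit are said to $(N,\eps)$-\emph{match} if, for all $1\le k\le N$ and $0\le l<N$, the three numbers
$$|\theta_{s-k}-\theta_{t-k}|,\qquad|B_l(x_{s-k}-x_{t-k})|,\qquad|B_l(v_{s-k}-v_{t-k})|$$
are at most $\eps$.

\begin{prop}\label{match}
There are constants $N$ and $\eps>0$ such that, if $W$ is good and the times $s,t$ of an orbit $(N,\eps)$-match, then $\|x_s-x_t\|_2+\|v_s-v_t\|_2\le\Delta_0$.
\end{prop}

\begin{proof}
Consider vectors $f_0,\dots,f_k$ with $\|f_l\|_r\le C$, and suppose that for $l<k$
$$|f_l|\le\alpha_2^{-1}|Wf_{l+1}|+e_l,\qquad e_l\ge0,\qquad\|e_l\|_2\le\eta,\qquad B_l(f_{l+1})\le\eta.$$
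Then $f_l^2\le\alpha_2^{-2}(Wf_{l+1})^2+2|f_l|e_l$. Multiply by $\psi_l$ and average. Since $\|\psi_lf_l\|_2\le C$ by \eqref{Qpow} and H\"older's inequality, we get
$$\av{\psi_lf_l^2}\le\alpha_2^{-2}\av{\psi_{l+1}f_{l+1}^2}+C\eta.$$
Iterating and using \eqref{Qpow} once more,
\begin{equation}\label{iter}
\|f_0\|_2^2\le C(k+1)^2(\alpha_1/\alpha_2)^{2k}+C\alpha_2^{-2k}\eta.
\end{equation}
The right side is as small as we wish if we choose first $k$ and then $\eta$.

Choose $k$ and $\eta$ so that it is at most $\Delta_0^2/4$, and take $f_l=v_{s-l}-v_{t-l}$. Recall that $\|f\|_q\le2\|f\|_2^{2/q}$ when $\|f\|_\infty\le2$. By the second line of \eqref{cont}, there is $\Delta'\in(0,\Delta_0/2]$ such that the hypotheses above hold whenever $\eps\le\Delta'$ and
$$\|x_{s-a}-x_{t-a}\|_2\le\Delta'\qquad(0\le a\le k).$$
To obtain these bounds, choose $k'$ and $\eta'$ that make the right side of \eqref{iter} at most $(\Delta')^2$. For each $a\le k$, apply \eqref{iter} to $f_l=x_{s-a-l}-x_{t-a-l}$ with $0\le l\le k'$. By the first line of \eqref{cont}, this is allowed if $N=k+k'$ and $\eps$ is small enough.
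\end{proof}

We find matching times by the pigeonhole principle. For this we approximate each $B_l$ by a form of bounded rank, as in the weak regularity lemma \cite{FK}.

\begin{prop}\label{records}
There is a constant $T$ such that, for each fixed $p$, with high probability every orbit of length $p$ has at most $T$ records.
\end{prop}

\begin{proof}
Every gap is at most $4$. We use Proposition \ref{transfer} with $\sigma=1$ and $\Delta=4$, so that $\Lambda\le42C_3$ for every $p$. Let $\eps_1,\eta>0$ be small constants, and let $\mu$ be the distribution of the colors in a table.

Say that a row $i$ \emph{meets} a set $\mathcal R\subset\Gamma^2$ if there are edges $i\to i'$ and $i\to i''$, with $i'\ne i''$, whose heads have their pair of colors in $\mathcal R$. Let $\mathcal B$ be the invariant set on which some $\mathcal R$ with $(\mu\otimes\mu)(\mathcal R)\le\eta$ is met by more than $\eps_1n$ rows. For a fixed table and a fixed such $\mathcal R$, the rows meet $\mathcal R$ independently, each with probability at most $d^2\eta$. So $\mathcal B$ has probability at most $2^{|\Gamma|^2}2^n(d^2\eta)^{\eps_1n}$. This is below $e^{-3\Lambda n}$ for large $n$, with a choice of $\eta$ that depends on $\eps_1$ but not on $p$. Hence, with high probability, every orbit has a table outside $\mathcal B$ that satisfies \eqref{near}. Fix an orbit and such a table.

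By \eqref{Qpow}, \eqref{Abound} and H\"older's inequality, there is $c>0$ such that for every set of rows $S$
\begin{equation}\label{holder}
\av{\one_S\,\psi_l\,(A|f|)(A|f'|)}\le C(|S|/n)^c\|f\|_q\|f'\|_q.
\end{equation}
If $f_i$ depends only on the color of $i$, we can group the terms of $B_l$ by color and write
$$B_l(f)=\sum_{y,y'\in\Gamma}\mu(y)\mu(y')G_l(y,y')f(y)f(y').$$
The kernel $G_l$ is symmetric, and its norm in $L^1(\mu\otimes\mu)$ is at most $C$ by \eqref{holder}. So the set $\mathcal R=\{|G_l|>C/\eta\}$ has measure at most $\eta$. At most $\eps_1n$ rows meet it, and by \eqref{holder} it contributes at most $C\eps_1^c\|f\|_q^2$ to $|B_l(f)|$.

The rest of the kernel has Hilbert--Schmidt norm at most $C/\eta$ on $L^2(\mu)$. It therefore has at most $(C/(\eta\eps_1))^2$ eigenvalues of modulus above $\eps_1$. If $P_l$ is the orthogonal projection on the corresponding eigenvectors, then
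$$|B_l(f)|\le C\eps_1^c\|f\|_q^2+\eps_1\|f\|_2^2+(C/\eta)\|P_lf\|_2^2.$$

Take $N$ and $\eps$ from Proposition \ref{match}. The columns of the table depend only on the colors and have $q$-norm at most $C$. Choose $\eps_1$ so that the first two terms sum to at most $\eps/3$ when $f$ is a difference of two columns. Partition $\Theta$, and the ball of radius $C$ in the range of each $P_l$ with $l<N$, into cells of small diameter. Label each time $t<p$ by the cells containing $\theta_t$ and all the $P_l\hat x_t$ and $P_l\hat v_t$. With a number $H$ of labels that does not depend on $p$ or $n$, we can ensure that times $s,t$ with equal labels satisfy
$$|\theta_s-\theta_t|\le\eps,\qquad|B_l(\hat x_s-\hat x_t)|\le2\eps/3,\qquad|B_l(\hat v_s-\hat v_t)|\le2\eps/3.$$
By \eqref{near} and \eqref{holder}, replacing the table by the orbit changes these forms by at most $\eps/3$, provided that $s,t\ge t_0$ for a constant $t_0$.

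Put $T=t_0+N+p_0H^N$. If there are more than $T$ records, then $p_0+1$ records, all at times at least $t_0+N$, are preceded by the same sequence of $N$ labels. The first and the last of them $(N,\eps)$-match and are at least $p_0$ apart. By Proposition \ref{match}, the orbit between them has gap at most $\Delta_0$, and it ends with a record. Proposition \ref{closed}, applied to each length between $p_0$ and $p$, excludes this with high probability.
\end{proof}

\section{Result on sparse echo state networks}

Let $W$ be as in Definition \ref{model}, and let $\phi$, $V$ and $b$ be as in Section 3. Random $V$ and $b$ that are independent of $W$ are covered by conditioning. The network is
\begin{equation}\label{esn}
x_{t+1}=\phi\Big(\frac{\alpha}{\rho(W)}Wx_t+Vu_t+b\Big),\qquad u_t\in[-1,1]^m.
\end{equation}

\begin{thm}\label{main}
For every $0<\alpha<\lambda<1$ and $\delta\in(0,1)$ there is a constant $C$ such that, for all large $n$, the following holds with probability at least $1-\delta$. For every input sequence, any two solutions of \eqref{esn} starting in $[-1,1]^n$ satisfy
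$$\|x_t-x'_t\|_2\le C\lambda^t\|x_0-x'_0\|_\infty\qquad\text{for all }t\ge0.$$
In particular, for every $\alpha<1$ the network has the echo state property with probability tending to one.
\end{thm}

\begin{proof}
Let $p$ be a constant, chosen below. With probability at least $1-\delta$, the matrix $W$ is good, the conclusion of Proposition \ref{records} holds for $p$, and $\gamma:=\alpha/\rho(W)\le1$ by Proposition \ref{radius}.

Take any solution $x_t$ and any direction $y_0$ with $\|y_0\|_\infty\le1$. The derivative $y_t$ of $x_t$ with respect to $x_0$ in this direction satisfies
$$y_{t+1}=\gamma\,\phi'(\gamma Wx_t+Vu_t+b)\,Wy_t.$$
Define
$$a_0=1,\qquad a_{t+1}=\max\{\alpha_2a_t,\|y_{t+1}\|_2\},\qquad v_t=y_t/a_t,\qquad g_t=\gamma a_t/a_{t+1}.$$
Then $\|v_t\|_2\le1$ and $g_t\le1/\alpha_2$, so $\|v_t\|_r\le C_2$ by Proposition \ref{spread}. Every segment of the sequence $(x_t,v_t)$ is thus an orbit, with controls $(\gamma,u_t,g_t)$. Hence there are at most $T(t/p+1)$ records up to time $t$.

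If $t+1$ is not a record, then $a_{t+1}=\alpha_2a_t$. In any case, \eqref{Abound} gives
$$a_{t+1}/a_t\le\max\{\alpha_2,\|Wv_t\|_2\}\le C_4\alpha_2$$
for a constant $C_4\ge1$. Therefore
$$\|y_t\|_2\le a_t\le C_4^T\big(\alpha_2C_4^{T/p}\big)^t.$$
Neither $T$ nor $C_4$ depends on $p$, so we can choose $p$ with $\alpha_2C_4^{T/p}\le\lambda$. Integrating along the segment from $x_0$ to $x'_0$ proves the estimate.

A left-infinite input has a solution in $[-1,1]^n$ by compactness. Two such solutions are within $2C\lambda^t$ of each other for every $t$, so they coincide. Since $\delta$ is arbitrary, the last claim follows.
\end{proof}

For $\phi=\tanh$ and $b=0$ the threshold is therefore exactly $\alpha=1$, since the property fails for $\alpha>1$ \cite{Jae}. We can also identify the speed at which the initial state is forgotten.

\begin{thm}
Let $\phi=\tanh$, $b=0$ and $0<\alpha<1$. Then, as $n\to\infty$,
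$$\limsup_{t\to\infty}\bigg(\sup_{u,\ x_0\ne x'_0}\frac{\|x_t-x'_t\|_2}{\|x_0-x'_0\|_\infty}\bigg)^{1/t}\longrightarrow\alpha\qquad\text{in probability}.$$
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{main}. With zero input, the derivative of $x_0\mapsto x_t$ at the origin is $M^t$, where $M=\alpha W/\rho(W)$. By Gelfand's formula, $\|M^t\|^{1/t}\to\rho(M)=\alpha$ in every norm, which gives the lower bound.
\end{proof}

So, even for the worst input and the worst initial state, a large sparse reservoir forgets at the same asymptotic rate as the linear iteration $x_{t+1}=Mx_t$.

\begin{thebibliography}{99}

\bibitem{BG} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. \textit{Probability Theory and Related Fields}, 102:455--509, 1995.

\bibitem{BCN} C. Bordenave, S. Coste and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. \textit{Foundations of Computational Mathematics}, 23, 2023.

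\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \textit{Annals of Probability}, 46:1--71, 2018.

\bibitem{Bue} M. Buehner and P. Young. A tighter bound for the echo state property. \textit{IEEE Transactions on Neural Networks}, 17:820--824, 2006.

\bibitem{Cos} S. Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. \textit{Electronic Journal of Probability}, 28, 2023.

\bibitem{Don} J. Dong, E. B\"orve, M. Rafayelyan and M. Unser. Asymptotic stability in reservoir computing. arXiv:2206.03854, 2022.

\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \textit{Combinatorica}, 19:175--220, 1999.

\bibitem{Haa} U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \textit{Inventiones Mathematicae}, 50:279--293, 1979.

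\bibitem{Jae} H. Jaeger. The ``echo state'' approach to analysing and training recurrent neural networks. GMD Report 148, 2001. Corrected version, 2010.

\bibitem{Luk} M. Luko\v sevi\v cius. A practical guide to applying echo state networks. In \textit{Neural Networks: Tricks of the Trade}, pages 659--686. Springer, 2012.

\bibitem{Mar} D. Maran. A note on the article \textit{On Exploiting Spectral Properties for Solving MDP with Large State Space}. arXiv preprint, July 2021.

\bibitem{MS} O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. \textit{Probability Theory and Related Fields}, 123:41--75, 2002.

\bibitem{NO} J. Ne\v set\v ril and P. Ossona de Mendez. \textit{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.

\bibitem{WG} G. Wainrib and M. N. Galtier. A local echo state property through the largest Lyapunov exponent. \textit{Neural Networks}, 76:39--45, 2016.

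\bibitem{WT} G. Wainrib and J. Touboul. Topological and dynamical complexity of random neural networks. \textit{Physical Review Letters}, 110:118101, 2013.

\bibitem{Yil} I. B. Yildiz, H. Jaeger and S. J. Kiebel. Re-visiting the echo state property. \textit{Neural Networks}, 35:1--9, 2012.

\bibitem{Zha} B. Zhang, D. J. Miller and Y. Wang. Nonlinear system modeling with random matrices: echo state networks revisited. \textit{IEEE Transactions on Neural Networks and Learning Systems}, 23:175--182, 2012.

\end{thebibliography}

\end{document}
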